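# A Short Proof of the Performance Guarantee for Neural Bridge Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural bridge sampling estimates the probability that an autonomous system fails by chaining bridge estimators along an adaptive ladder of distributions. Sinha, O'Kelly, Tedrake and Duchi give its limiting number of iterations and its asymptotic relative mean-square error. We give a simpler proof of both formulas. The iteration count follows from one scalar recursion, the error is a sum of squared distances between rescaled square-root densities, and warping acts by isometries. Read literally, parts of the published statement are false. We prove it under the conventions used in its original proof, treat one boundary case separately, and show by counterexample that such qualifications are needed.

## 1 Introduction

A well-designed autonomous system seldom fails, so plain simulation says little about how often it does. Given simulation parameters $X\sim P_0$, a safety score $f$ and a threshold $\gamma$, the task is to estimate

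$$p:=\mathbb P_0(f(X)\le\gamma).\tag{1}$$

Sinha et al. [1] tilt $P_0$ toward the failure set in adaptively chosen steps and estimate the ratio of normalizing constants across each step. Their Proposition 1 says how many steps are taken and how accurate the result is.

Their proof first bounds the tilting parameters, shows that the solutions of the empirical optimization problems converge, and propagates this convergence through the iterations. It then computes the variances and covariances of the averages in the estimator, assembles them by the delta method, and converts the result to Bhattacharyya coefficients. We know of no other proof.

Two changes of variable remove most of this work. We track the *normalizing constant* in place of the tilting parameter, so that each optimization problem becomes the explicit map $z\mapsto\max(\alpha z,p/s)$ plus a small error. We also group the estimator *by batch of samples* and write it in square-root densities. The batch errors are then orthogonal, and each contributes one squared distance.

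**Contributions and outline.** Section 2 describes the sampler and derives an exact identity for its relative error. Section 3 states the guarantee, and Appendix A proves it in four steps. Steps 1 and 2 replace the whole non-warped argument of [1]. Step 3 supplies two points that argument omits: the next tilt depends on the current batch, and a mean-square error requires a bound on the delta-method remainder. Step 4 treats warping. Appendix B contains the counterexamples and is not needed for the proof.

### 1.1 Related Work

**Bridge sampling.** The method is due to Bennett [2] and Meng and Wong [3], who relate the error of a single geometric bridge to the Hellinger distance. Meng and Schilling [4] develop warping. Okada [5] emphasizes that square-root weights always have finite second moments, which we use throughout. Viewing square-root densities as unit vectors goes back to Bhattacharyya [6]. Splitting a variance into one term per sampled distribution is familiar in free-energy estimation [7, 8], as is the correlation between neighboring estimates that share samples [9].

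**Adaptive sampling.** Beskos et al. [10] and Cérou and Guyader [11] show, for other samplers and without assuming perfect mixing, that adaptation can leave the asymptotic variance unchanged. Step 3 is an elementary instance of that principle and uses none of their results. The noiseless form of our recursion already appears in [1]. Rizzi et al. [12] document the bias caused by evaluating a flow on its own training sample.

## 2 Proposed approach

Let $\rho_0$ be the density of $P_0$, let $\mathcal X=\{\rho_0>0\}$, and put $h=\max(f-\gamma,0)$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal X)$. Define

$$r(\beta)=\sqrt{\rho_0}\,e^{-\beta h/2},\qquad r(\infty)=\sqrt{\rho_0}\,I\{h=0\},\qquad Z(\beta)=\|r(\beta)\|^2 .$$

The function $Z$ decreases strictly and continuously from $1$ to $p$. The tilted law $P(\beta)$ has density $r(\beta)^2/Z(\beta)$ and failure probability $p/Z(\beta)$. The Bhattacharyya coefficient $G$ of two laws is the inner product of the square roots of their densities.

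**The sampler.** Fix $0<\alpha<s<1$ and assume $0<p<s$. As in [1], we work in the well-mixed limit: given the past, batch $k$ consists of $N$ independent draws from $P(\hat\beta_k)$, starting from $\hat\beta_0=0$. Let $M_k$ denote the average over batch $k$, and set

$$a_k=M_k[I\{h=0\}],\qquad b_k(\beta)=M_k\big[e^{-(\beta-\hat\beta_k)h}\big].$$

While $a_k<s$, the next parameter is the largest $\beta$ with $b_k(\beta)\ge\alpha$ and $a_k/b_k(\beta)\le s$. Since $b_k$ decreases continuously from $1$ to $a_k$, this parameter solves

$$b_k(\hat\beta_{k+1})=\max(\alpha,\,a_k/s).\tag{2}$$

We allow either of two stopping rules.

- **(A)** Also stop after the first update in which the second constraint is active, that is, $a_k\ge\alpha s$. This is the rule analyzed in [1]. Under it we exclude the *ties* $p=s\alpha^j$, $j=1,2,\dots$
- **(B)** Stop as soon as $a_k\ge s-N^{-1/4}$. Here no value of $p$ is excluded.

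With $\hat K$ the number of updates and $\hat r_k=r(\hat\beta_k)$, the non-warped estimator is

$$\hat p=\hat a\,\prod_{k=1}^{\hat K}\frac{M_{k-1}[\hat r_k/\hat r_{k-1}]}{M_k[\hat r_{k-1}/\hat r_k]}.\tag{3}$$

Here $\hat a$ is the fraction of failures in a batch from $P(\hat\beta_{\hat K})$. That batch may be *fresh*, or it may be batch $\hat K$ *reused*.

**One ratio per batch.** Call the batch that produces $\hat a$ batch $m$. Thus $m=\hat K$ if it is reused, while $m=\hat K+1$ and $\hat\beta_m=\hat\beta_{\hat K}$ if it is fresh. Add two rungs $\hat\beta_{-1}=0$ and $\hat\beta_{m+1}=\infty$ to the ladder. Then $\hat a=M_m[\hat r_{m+1}/\hat r_m]$, so (3) reads

$$\hat p=\prod_{k=0}^m\frac{M_k[\hat r_{k+1}/\hat r_k]}{M_k[\hat r_{k-1}/\hat r_k]}.$$

Put $\hat Z_k=Z(\hat\beta_k)$ and

$$\hat u_k=\frac{\hat r_k}{\|\hat r_k\|},\qquad \hat v_k^\pm=\frac{\hat r_{k\pm1}}{\langle\hat r_{k\pm1},\hat u_k\rangle},\qquad \xi_k(v)=M_k[v/\hat u_k]-\langle v,\hat u_k\rangle .$$

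These definitions give $M_k[\hat r_{k\pm1}/\hat r_k]=\hat Z_k^{-1}\langle\hat r_{k\pm1},\hat r_k\rangle\,(1+\xi_k(\hat v_k^\pm))$. The inner products telescope to $\langle r(\infty),\hat r_m\rangle/\|r(0)\|^2=p$. Hence, however the ladder was chosen,

$$\frac{\hat p}{p}=\prod_{k=0}^m\frac{1+\xi_k(\hat v_k^+)}{1+\xi_k(\hat v_k^-)}.\tag{4}$$

**Warping.** Let $W_\theta$, $\theta\in\Theta\subset\mathbb R^q$, be normalizing flows of $\mathcal X$ onto itself, with $W_\theta(x)$ and $\det J_{W_\theta}(x)$ continuous in $\theta$. By change of variables,

$$U(\theta)g=(g\circ W_\theta)\,|\det J_{W_\theta}|^{1/2}$$

is a unitary operator on $L^2(\mathcal X)$. Rung $k\ge1$ receives $\hat U_k=U(\hat\theta_k)$, rung $0$ receives the identity, and each added rung copies the nearest original one.

The warped estimator of [1] replaces each weight $\hat r_j/\hat r_k$ by $(\hat U_k\hat U_j^{-1}\hat r_j)/\hat r_k$. The quantity $\langle\hat U_k\hat U_j^{-1}\hat r_j,\hat r_k\rangle$ is symmetric in $j$ and $k$, so the product still telescopes. Thus (4) holds with $\hat U_k\hat U_{k\pm1}^{-1}\hat r_{k\pm1}$ in place of $\hat r_{k\pm1}$ in the definition of $\hat v_k^\pm$.

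## 3 Performance analysis

Let $K_0=\lfloor\log p/\log\alpha\rfloor$ and $K=K_0+I\{p/\alpha^{K_0}<s\}$. For $0\le k\le K$, define $\beta_k$ by $Z(\beta_k)=\max(\alpha^k,p/s)$, and put $P_k=P(\beta_k)$ and $P_\infty=P(\infty)$. The constant found in [1] is

$$\sigma^2=2\sum_{k=1}^K\left(\frac1{G(P_{k-1},P_k)^2}-1\right)-2\sum_{k=1}^{K-1}\left(\frac{G(P_{k-1},P_{k+1})}{G(P_{k-1},P_k)\,G(P_k,P_{k+1})}-1\right)+\frac{1-s}{s}.\tag{5}$$

For the warped estimator, suppose that $\hat\theta_k\to\theta_k$ in probability, so that limiting warped laws exist. Let $Q_k$ be the image of $P_k$ under the limiting flow of rung $k$, and let $Q_\infty$ be the image of $P_\infty$ under $W_{\theta_K}$. We cover two cases.

- **(a)** The flows are fixed before the batches are drawn, for example by a pilot run.
- **(b)** The flows depend on the batches in any way. For adjacent $j,k\in\{0,\dots,K\}$, regard $\psi_\tau=U(\theta_k)U(\theta_j)^{-1}r(\beta_j)$ as a function of $\tau=(\beta_j,\theta_j,\theta_k)$, with rung $0$ held fixed. We require $|\psi_\tau-\psi_{\tau'}|\le\Lambda|\tau-\tau'|$ near the limiting parameters, for some $\Lambda\in L^2(\mathcal X)$.

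**Proposition 1.** *As $N\to\infty$, the following hold.*

1. *The number of iterations $\hat K$ converges to $K$ almost surely.*

2. *The non-warped estimator with a fresh last batch satisfies*
$$\mathbb E\big[(\hat p/p-1)^2\big]=\sigma^2/N+o(1/N).$$
*If $s\ge1/3$ and $G(P_{k-1},P_k)^{-2}\le D$ for all $k$, then $\sigma^2\le2KD$. With a reused last batch, $\sigma^2$ is replaced by $\sigma^2+\Delta$, where*
$$\Delta=2-\frac{2\,G(P_{K-1},P_\infty)}{G(P_{K-1},P_K)\,G(P_K,P_\infty)}\le2 .$$

3. *For the warped estimator, in case (a) or (b), $\sqrt N(\hat p/p-1)$ converges to a centered normal law. Its variance is the constant in part 2 with $Q$ in place of $P$, and it obeys the corresponding bound. If $\mathbb P(|\hat\theta_k-\theta_k|>\delta)=o(1/N)$ for all $k$ and $\delta>0$, then the mean-square expansion also holds for $\min(\hat p,1)$.*

The proof is in Appendix A, which also gives a sufficient condition for the convergence of the flows. The idea is that (4) linearizes to $1+\sum_k\xi_k(v_k^+-v_k^-)$, where $v_k^\pm$ is the limit of $\hat v_k^\pm$. This gives $\sigma^2=\sum_k\|v_k^+-v_k^-\|^2$.

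**Relation to the published statement.** The proof in [1] stops by rule (A) and treats $\hat a$ as independent of the other averages. It treats the batches as i.i.d. given the flows, as in case (a). Its second-moment calculation needs the warped laws to have a common support, and it interprets asymptotic error through the delta method. Under these conventions, Proposition 1 gives every conclusion of [1, Proposition 1] away from ties. At ties, all conclusions hold under rule (B), and formula (5) also survives under rule (A).

Without such qualifications the statement is false, as Appendix B shows.

- Under the printed loop test $a_k<s$ alone, $\hat K$ does not converge to $K$. The same is true under rule (A) at a tie.
- The printed algorithm reuses the last batch, and its non-warped constant then exceeds (5) by $\Delta>0$.
- The unclipped warped estimator can have infinite mean-square error.
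- For flows trained on the batches, compactness, continuity and exact minimization do not even give the rate $N^{-1/2}$. Some additional hypothesis, such as our (b), is unavoidable.

## 4 Conclusion

The guarantee for neural bridge sampling reduces to a scalar recursion and the identity (4). That identity handles interior bridges, the final Monte Carlo factor and warping in the same way, and it exposes the term $\Delta$ that error bars should include when the last batch is reused. Like the original result, ours assumes perfect mixing and says nothing about a finite number of MCMC steps.

## Appendix A. Performance analysis

### A.1 Proof of Proposition 1

Constants may depend on the problem but not on $N$. For a random variable $Y$, write $\|Y\|_2=(\mathbb EY^2)^{1/2}$, and call $Y$ *negligible* if $\|Y\|_2=o(N^{-1/2})$.

**Step 1: the number of iterations.** By the Dvoretzky–Kiefer–Wolfowitz inequality [13], the empirical distribution function of $N$ i.i.d. real variables is uniformly within $\varepsilon$ of the true one, except with probability at most $2e^{-2N\varepsilon^2}$. Apply this conditionally to the values of $h$ in batches $0,\dots,K$, with $\varepsilon=N^{-1/3}$. Since $e^{-th}=\int_0^\infty te^{-ty}I\{h\le y\}\,dy$ for $t>0$, outside an event of probability at most $2(K+1)e^{-2N^{1/3}}$ we have

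$$|a_k-p/\hat Z_k|\le\varepsilon,\qquad |b_k(\beta)-Z(\beta)/\hat Z_k|\le\varepsilon\quad\text{for all }\beta\ge\hat\beta_k .$$

Then (2) says that $\hat Z_{k+1}=\max(\alpha\hat Z_k,p/s)+O(\varepsilon)$. By induction,

$$\hat Z_k=\max(\alpha^k,p/s)+O(\varepsilon),\qquad a_k=\min(p/\alpha^k,s)+O(\varepsilon).\tag{6}$$

For large $N$, either rule therefore stops after $\min\{k:p/\alpha^k\ge s\}$ updates. For (A) this uses the absence of ties, and for (B) it uses $\varepsilon=o(N^{-1/4})$. The minimum equals $K$ because $p/\alpha^{K_0-1}\le\alpha<s<1<p/\alpha^{K_0+1}$. The Borel–Cantelli lemma gives part 1.

By (6) and the continuity of $Z^{-1}$, there are constants $\delta_N\to0$ such that, outside the exceptional event,

$$\hat K=K,\qquad|\hat\beta_k-\beta_k|\le\delta_N\quad(0\le k\le K).\tag{7}$$

We may assume that (7) always holds. To arrange this, perform exactly $K$ updates and reset $\hat\beta_k$ to $\beta_k$ whenever it is undefined or violates (7). Both the original and the modified estimator lie in $[0,1]$, since the numerators in (3) are at most $1$ and the denominators at least $1$. Their mean-square errors thus differ by $o(1/N)$.

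Symbols without hats now refer to the limiting ladder. Since $r(\cdot)$ is continuous in $L^2$, (7) gives $\hat r_k\to r_k$ and $\hat u_k\to u_k$ in $L^2$, uniformly over outcomes.

**Step 2: the variance.** If $v\in L^2(\mathcal X)$ is determined before batch $k$, then

$$\mathbb E[\xi_k(v)\mid\text{past}]=0,\qquad N\,\mathbb E[\xi_k(v)^2\mid\text{past}]=\|v\|^2-\langle v,\hat u_k\rangle^2,\tag{8}$$

because that batch has density $\hat u_k^2$. The terms of $L=\sum_{k=0}^m\xi_k(v_k^+-v_k^-)$ are therefore orthogonal. Since $\langle v_k^+-v_k^-,u_k\rangle=1-1=0$,

$$N\,\mathbb EL^2\to\sum_{k=0}^m\|v_k^+-v_k^-\|^2=\sum_{k=0}^m\Big[(g_k^{-2}-1)+(g_{k+1}^{-2}-1)-2(c_k-1)\Big],\tag{9}$$

where $g_k=\langle u_{k-1},u_k\rangle$ and $c_k=\langle u_{k-1},u_{k+1}\rangle/(g_kg_{k+1})$.

At the ends of the ladder, $g_0=c_0=1$ and $g_{m+1}^2=p/Z(\beta_K)=s$. With a fresh batch, the repeated rung gives $g_{K+1}=c_K=c_{K+1}=1$, and (9) is exactly (5). With a reused batch, the additional term $-2(c_K-1)=\Delta$ remains. Since $c_k\ge0$, the hypotheses on $s$ and $D$ give

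$$\sigma^2\le2K(D-1)+2(K-1)+2=2KD.$$

**Step 3: the remainder.** It remains to show that $\hat p/p-1-L$ is negligible.

First, $\xi_k(\hat v_k^\pm-v_k^\pm)$ is negligible. The scalar $\langle\hat r_j,\hat u_k\rangle$, with $j=k\pm1$, converges uniformly to a positive limit, so by (8) it suffices to treat $\xi_k(\hat r_j-r_j)$. This vanishes if $\beta_j\in\{0,\infty\}$. Otherwise, the bound $|r'(t)|\le\sqrt{\rho_0}/t$, the fundamental theorem of calculus and (8) give

$$\|\xi_k(\hat r_j-r_j)\|_2\le\Big\|\int_{\beta_j-\delta_N}^{\beta_j+\delta_N}|\xi_k(r'(t))|\,dt\Big\|_2=O(\delta_N/\sqrt N).\tag{10}$$

This holds however $\hat\beta_j$ depends on the batch.

Next, let $e$ be the vector of all $e_k^\pm=\xi_k(\hat v_k^\pm)$. Write $e=e'+e''$, where $e'$ has entries $\xi_k(v\,I\{v\le\sqrt N\hat u_k\})$ with $v=v_k^\pm$. Given the past, each entry of $e'$ averages $N$ independent centered terms of size at most $\sqrt N$ and variance at most $\|v\|^2$. Its fourth moment is thus at most $(\|v\|^2+3\|v\|^4)/N^2$, so $|e'|^2$ is negligible.

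Since $\hat u_k\ge r(\beta_K+1)>0$ for large $N$, dominated convergence gives

$$\int v^2\,I\{|v|>t\,\hat u_k\}\to0\quad\text{as }t\to\infty,\text{ uniformly in $N$ and the outcome},\tag{11}$$

for each fixed $v\in L^2(\mathcal X)$. By (8), (11) and the first part of this step, $e''$ is negligible.

Finally, (4) gives

$$\Big|\frac{\hat p}p-1-\sum_k(e_k^+-e_k^-)\Big|\le C\min(|e|^2,|e|)\le C\big(4|e'|^2+2|e''|\big).\tag{12}$$

The first inequality is Taylor's theorem for small $|e|$, and follows from $0\le\hat p\le1$ otherwise. The right side is negligible, as is $\sum_k(e_k^+-e_k^-)-L$. This proves part 2.

**Step 4: warping.** Let $\delta_N\to0$ slowly enough, and reset $\hat\theta_k$ to $\theta_k$ whenever they differ by more than $\delta_N$. This alters the run with probability $o(1)$, or $o(1/N)$ under the stronger hypothesis of part 3. We apply Steps 2 and 3 to $\min(\hat p,1)$, for which (12) still holds because $p<1$.

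The map $\theta\mapsto U(\theta)g$ is continuous in $L^2$. For continuous $g$ this follows from pointwise convergence and equality of norms, and it extends by density. The inverses are then continuous too, by unitarity. Thus $\hat T=\hat U_k\hat U_j^{-1}$ satisfies $\hat Tg\to Tg$ for each $g$, uniformly over outcomes.

Step 2 uses only inner products, and $\langle U_kU_i^{-1}u_i,\,U_kU_j^{-1}u_j\rangle=G(Q_i,Q_j)$. It therefore gives the same constant and bound with $Q$ in place of $P$.

In Step 3 we need only check that $\xi_k(\hat T\hat r_j-Tr_j)$ is negligible. If either rung is an added one, $\hat T$ is the identity and (10) applies.

In case (a), $\hat T$ is an isometry known in advance. Then (10) holds for $\xi_k(\hat T(\hat r_j-r_j))$, and (8) handles $\xi_k((\hat T-T)r_j)$.

In case (b), we use the textbook multiparameter form of (10) [14, Theorems 2.7.11, 2.14.2 and 2.14.5]. If $|F_\tau-F_{\tau'}|\le H|\tau-\tau'|$ for parameters in a subset of $\mathbb R^d$, and $M$ averages over $N$ i.i.d. points, then

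$$\Big\|\sup_{|\tau-\tau_0|\le\delta}\big|(M-\mathbb E)[F_\tau-F_{\tau_0}]\big|\Big\|_2\le C_d\,\delta\,\|H\|_2/\sqrt N .$$

Apply this given the past, with $F_\tau=\psi_\tau/\hat u_k$ and $H=\Lambda/\hat u_k$. Then $\|H\|_2=\|\Lambda\|$, and the bound is again $O(\delta_N/\sqrt N)$.

Hence $\min(\hat p,1)/p-1-L$ is negligible in the modified run, which gives the mean-square claim. For the limit law, note that given the past, $\sqrt N\xi_k(v_k^+-v_k^-)$ is a normalized i.i.d. sum. Its variance tends to $\|v_k^+-v_k^-\|^2$, and (11) gives Lindeberg's condition. Its conditional characteristic function thus has a deterministic Gaussian limit. Conditioning one batch at a time shows that $\sqrt NL$ is asymptotically normal with variance (9). Since $\hat p<1$ with probability tending to one, part 3 follows. ∎

### A.2 Convergence of the flows

Suppose, as in [1], that $\Theta$ is compact and that $\hat\theta_k$ minimizes $M_k[\ell_\theta]$ for a loss continuous in $\theta$. Suppose also that $\sup_\theta|\ell_\theta|\in L^2(P_0)$ and that $\theta_k$ is the only minimizer of $\mathbb E_{P_k}\ell_\theta$. Wald's argument [15] then gives the stronger convergence hypothesis of part 3.

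By compactness and dominated convergence, $\{|\theta-\theta_k|\ge\delta\}$ is covered by finitely many balls $B$ for which $F_B=\inf_{\theta\in B}\ell_\theta-\ell_{\theta_k}$ has positive $P_k$-mean. If $\hat\theta_k\in B$, then $M_k[F_B]\le0$. Since $P(\beta)\le P_0/p$, the conditional mean of $M_k[F_B]$ converges uniformly to that positive value under (7). Truncation at $\sqrt N$, as in Step 3, splits its fluctuation into a part with fourth moment $O(N^{-2})$ and a negligible part. Markov's inequality gives $\mathbb P(M_k[F_B]\le0)=o(1/N)$.

## Appendix B. Counterexamples to the literal statement

**The loop test and ties.** Step 1 with $\varepsilon=C/\sqrt N$, for large constants $C$, shows that the conditional mean of $a_K$ is $s+O_P(N^{-1/2})$. By the binomial central limit theorem, $a_K<s$ with probability bounded away from zero, and the printed loop then continues. At a tie, the same reasoning shows that $a_{K-1}<\alpha s$ and $a_K<s$ both hold with probability bounded away from zero, so rule (A) also continues.

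Formula (5) is unaffected by a tie. By (6), rule (A) stops after $K$ or $K+1$ updates. In the first case, append an idle update $\hat\beta_{K+1}=\hat\beta_K$ before the fresh batch, which leaves $\hat p$ unchanged. The limiting ladder gains one more repeated rung, which adds zero to (9).

**The reused batch.** Since $\langle r(\beta),r(\beta')\rangle=Z((\beta+\beta')/2)$, the non-warped estimator has

$$\Delta=2-\frac{2Z(\beta_K)}{Z((\beta_{K-1}+\beta_K)/2)}>0 .$$

**Infinite mean-square error.** On $\mathbb R$, take $f(x)=\min(x,1/4)$, $\gamma=0$, $\rho_0\propto e^{h(x)-x^2/2}$, $\alpha=1/4$ and $s=1/2$. Then $K=1$, $\beta_1=1$ and $P_1=\mathcal N(0,1)$. Use rule (A), a fresh last batch and the single flow $W=\sinh$.

Condition on a batch $0$ with $\alpha s\le a_0<s$, an event of positive probability for $N\ge3$. For large $t$, batch $1$ lies in $[t,t+1]$ with probability at least $e^{-CNt^2}$. The denominator of the bridge is then at most $e^{-(\sinh t)^2/8}$. Letting $t\to\infty$ gives $\mathbb E\hat p^2=\infty$.

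**Overfitted flows.** Keep the same problem, and adapt the classical sine family of infinite VC dimension. Let $\Theta=\{0\}\cup\{1/n:n\ge1\}$, let $\theta=0$ give the identity, and put

$$W_{1/n}(x)=x+\frac{\eta_n}{n}\sin nx,\qquad\eta_n=\frac1{2+\log^*n},$$

where $\log^*$ is the iterated logarithm. The set $\Theta$ is compact, and $W$ and $W'$ are jointly continuous. Train on batch $1$ by exactly minimizing the loss $-\log W'+W^2/2$ of [1]. We show that $\hat\theta_1\le1/N$ and $\hat p/p\le1-c\,\eta_N$ with probability tending to one, for some $c>0$.

We have $\hat\beta_1-1=O_P(N^{-1/2})$, and the likelihood ratio of batch $1$ to $P_1^{\otimes N}$ has second moment $\exp O(N(\hat\beta_1-1)^2)$. By Cauchy–Schwarz, we may therefore take batch $1$ to be standard normal and independent of batch $0$. Replacing $\hat\beta_1$ by $1$ in the weights costs a factor $1+O_P(N^{-1/2})$.

Let $d_n$ be the average loss of $W_{1/n}$ minus that of the identity. Its summands are bounded by $1+|x|$, and their mean is a Kullback–Leibler divergence, hence nonnegative. A sub-Gaussian union bound gives $\min_{n<N}d_n\ge-o_P(\eta_N)$. Uniformly in $n\ge N$,

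$$d_n=-\eta_nM_1[\cos nx]+o_P(\eta_N).$$

Dirichlet's simultaneous approximation theorem provides a positive multiple $n\le N6^N$ of $N$ with $\cos nx\ge1/2$ on the whole batch, and $\eta_n\sim\eta_N$ in this range. So with probability tending to one the minimizer is some $\hat n\ge N$, and $\eta_{\hat n}M_1[\cos\hat nx]\ge(1/2-o_P(1))\eta_N$.

For $n\ge N$, the weight in the denominator is $e^{h/2}(1+\tfrac12\eta_n\cos nx)$, up to an error with mean $o(\eta_N)$ and batch average $o_P(\eta_N)$, uniformly in $n$. Put $\mu=\mathbb E_{P_1}e^{h/2}$. Since $1\le e^{h/2}\le5/4$, the denominator is at least $\mu+(1/8-o_P(1))\eta_N$.

Given $\hat n$, the numerator is within $O_P(N^{-1/2})$ of $Z(1)$ times the $P_1$-mean of that weight. By the Riemann–Lebesgue lemma, this is $Z(1)\mu+o(\eta_N)$. Finally, $\hat a=s+O_P(N^{-1/2})$ and $Z(1)s=p$, which proves the claim.
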